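# Exterior-point Matrix Completion at the Information-theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times d$ matrix of rank $r$ has $r(m+d-r)$ degrees of freedom. We prove that, when the rank is proportional to the dimensions, a first-order method recovers the matrix exactly from $(1+\varepsilon)\,r(m+d-r)$ random entries, for any fixed $\varepsilon>0$. The matrix may be deterministic. It must be strongly incoherent and have bounded condition number, but its spectrum need not be known. The method starts from zero and approaches the rank constraint from outside. It converges linearly and is stable under noise. In the random orthogonal model no estimator succeeds below the parameter count, so the computational and information-theoretic thresholds coincide.

## 1 Introduction

We consider the matrix completion problem

$$
\begin{array}{ll}\text{minimize}&\|P_\Omega(X-M)\|_F^2\\ \text{subject to}&\mathbf{rank}(X)\le r,\end{array}\tag{MC}
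$$

where $X\in\mathbf R^{m\times d}$ is the variable and $m\le d$. The set $\Omega$ contains each position independently with probability $p$, and $P_\Omega$ sets the other entries to zero. The data matrix $M$ equals, or is close to, a matrix $M_\star$ of rank $r$.

Das Gupta, Stellato and Van Parys [1] treat a regularized form of (MC), among other problems, with their exterior-point solver NExOS. Their guarantees concern local minima and stationary points. Their experiments suggest something stronger: a splitting method that keeps the nonconvex constraint can outperform convex relaxation. We ask whether such a method provably finds $M_\star$ from a cold start, and how little data it needs.

**The parameter count.** Let $m/d\to\lambda\in(0,1]$ and $r/m\to\rho\in(0,1)$. The number of degrees of freedom per entry tends to

$$
p_\star=\lim\frac{r(m+d-r)}{md}=1-(1-\rho)(1-\lambda\rho).
$$

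For the shape $d=2m$, $r=m/10$ used in the synthetic experiments of [1], this is $0.145$. We show that every sampling rate $p>p_\star$ suffices.

### 1.1 Related work

**Convex relaxation approach.** Nuclear norm completion was analyzed by Candès and Recht [2] and by Candès and Tao [3]. Recent work [4, 5] obtains the order $dr\log d$, which is optimal under standard incoherence. At proportional rank this exceeds the number of entries, so these results do not cover a fixed rate $p<1$. Even with Gaussian measurements, the nuclear norm threshold lies above the parameter count, by a factor close to three for small $\rho$ and square matrices [6, 11].

**First-order methods.** Guarantees for nonconvex methods go back to Keshavan, Montanari and Oh [7]. The recent results [8, 9] also give sample sizes only up to constants and logarithms. Hard thresholding has been observed to work close to the parameter count [10], without a proof.

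**Message-passing approach.** For random linear measurements, Romanov and Gavish [11] report near-optimal performance of a singular value shrinker and conjecture that the parameter count is tight. Maillard et al. [12] predict a similar phenomenon for quadratic networks.

Divergence-free updates come from orthogonal approximate message passing [13], and were applied to rank minimization and completion in [14]. Polynomial spectral denoisers appear in [15]. The rigorous analyses in [16, 17] require either a Gaussian operator or entrywise nonlinearities, and we have neither. He et al. [18] show that, for a Gaussian product prior, the low-noise denoising error is governed by the parameter count. We need a bound that holds at every noise level and for every spectrum.

### 1.2 Contributions

Our main result, Theorem 1, is exact and stable recovery at every rate $p>p_\star$. Theorem 2 is the matching converse. The proof has three main parts.

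1. We bound from below the free Fisher information [19] of any noisy matrix of rank $r$ (Proposition 1). The argument drives two singular value processes [20] by the same Brownian motion, a device used for eigenvalues in [21].
2. We show that, for a deterministic matrix, reusing one random mask produces errors that behave like Gaussian noise (Proposition 2). The proof uses graph expansions of the kind developed in traffic probability [22].
3. We show that $P_\Omega$ is bounded below on the tangent space at $M_\star$ for all $p>p_\star$ (Proposition 4). Limiting spectra of such products of projections are studied in [23]. Exact recovery requires us to exclude every small eigenvalue, which a limiting spectrum does not do.

**Organization of the paper.** We give the algorithm in §2, its analysis in §3 and two applications in §4. We conclude in §5. Proofs are in the appendices.

## 2 Our approach

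For (MC), NExOS alternates between two proximal steps. One moves the observed entries toward the data. The other damps the trailing singular values without removing them, so the iterates lie outside the feasible set. We keep this structure and change how the two steps are tuned.

**Splitting the sample.** Fix $p\in(p_\star,1)$. Let $p_1=(p+p_\star)/2$ and define $p_2$ by $(1-p_1)(1-p_2)=1-p$. Assign each observed position to $\Omega_1$ only, to $\Omega_2$ only, or to both, with probabilities $p_1(1-p_2)/p$, $p_2(1-p_1)/p$ and $p_1p_2/p$. Then $\Omega_1$ and $\Omega_2$ are independent samples with rates $p_1$ and $p_2$.

**The data step.** The over-relaxed projection $Y=X+p_1^{-1}P_{\Omega_1}(M-X)$ satisfies

$$
Y-M=W\circ(X-M),\qquad W_{ij}=1-p_1^{-1}\mathbf 1\{(i,j)\in\Omega_1\},
$$

where $\circ$ is the entrywise product. The entries of $W$ are independent, with mean zero and variance $w=(1-p_1)/p_1$. They take the values $1$ and $-w$.

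**The spectral step.** For an odd polynomial $\psi(x)=\sum_s c_sx^{2s+1}$, set $\psi(Y)=\sum_sc_s(YY^\top)^sY$ and

$$
\Delta_Y(\psi)=\frac1{md}\sum_sc_s\sum_{j=0}^s\mathbf{tr}\big((YY^\top)^j\big)\,\mathbf{tr}\big((Y^\top Y)^{s-j}\big).\tag{1}
$$

This is the leading part of the normalized divergence of $Y\mapsto\psi(Y)$. The identity map has $\Delta_Y=1$, so the update $Y-\psi(Y)$ is divergence-free when $\Delta_Y(\psi)=1$. Among these updates we take the one that moves $Y$ least. This rule replaces the penalty schedule of NExOS.

> **Algorithm 1 (exterior phase).** Given a degree $D$, a tolerance $\epsilon$ and a cap $K$, set $X^0=0$. For $k=0,1,\dots$:
>
> 1. Set $R^k=p_1^{-1}P_{\Omega_1}(M-X^k)$.
> 2. If $\|R^k\|_F^2\le\epsilon m$ or $k=K$, return $\widehat X=X^k+p_2^{-1}P_{\Omega_2}(M-X^k)$.
> 3. Set $Y^k=X^k+R^k$.
> 4. Let $\psi_k$ minimize $\|\psi(Y^k)\|_F$ over odd polynomials of degree at most $2D+1$ with $\Delta_{Y^k}(\psi)=1$.
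> 5. Set $X^{k+1}=Y^k-\psi_k(Y^k)$.

> **Algorithm 2 (refinement).** Given a radius $\delta$, let $\mathcal C=\{X:\|X-\widehat X\|_2\le\delta\}$ and $\mathcal A=\{X:P_\Omega X=P_\Omega M\}$. Starting from $\widetilde X^0=\widehat X$, iterate
> $$\widetilde X^{j+1}=\Pi_{\mathcal C}\,\Pi_{\mathcal A}\,\Pi_r(\widetilde X^j).$$

Here $\Pi$ denotes Euclidean projection, and $\Pi_r$ projects onto the matrices of rank at most $r$.

**Algorithm subroutines.** Step 4 needs $O(D)$ matrix products and a linear system of size $D+1$. Each of $\Pi_r$ and $\Pi_{\mathcal C}$ needs one singular value decomposition.

## 3 Convergence analysis

We consider a sequence of deterministic pairs $(M,M_\star)$ with $m\to\infty$. "With high probability" means with probability tending to one.

For deterministic $B$, we write $A\prec B$ if $\|A\|_{L^q}\le C_{q,\zeta}m^\zeta B$ for all $q\ge1$ and $\zeta>0$, uniformly in any matrix indices. For an $n\times n$ matrix $A$, let $A^\circ=A-(\mathbf{tr}A/n)I$. Let $P_U$ and $P_V$ project onto the column and row spaces of $M_\star$.

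**Assumption 1 (Proportional rank).** We have $m/d\to\lambda\in(0,1]$, $r/m\to\rho\in(0,1)$ and $\|M\|_2\le1$. The matrix $M_\star$ has rank $r$, and its nonzero singular values are at least $1/\kappa$ for a fixed $\kappa\ge1$.

**Assumption 2 (Strong incoherence).** For each fixed $j\ge0$, all entries of

$$
P_U^\circ,\quad P_V^\circ,\quad (MM^\top)^jM,\quad \big((MM^\top)^j\big)^\circ,\quad\big((M^\top M)^j\big)^\circ
$$

are $\prec m^{-1/2}$.

If $M=M_\star$ has equal nonzero singular values, Assumption 2 is the strong incoherence property of [3] with parameter $m^{o(1)}$. Some condition beyond equal leverage scores is necessary. A block diagonal matrix with $2\times2$ blocks of rank one can have equal leverage scores, yet at any fixed $p<1$ some blocks are not observed at all.

We first show that the spectral step removes enough Gaussian noise, and then that the actual errors behave like Gaussian noise. Together these facts place $\widehat X$ near $M_\star$ in spectral norm. Finally, we show that Algorithm 2 contracts there.

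Let $\mu$ be a probability measure on $[0,1]$. Take $m\times d$ matrices $A$ with $\|A\|_2\le1$ whose singular value distributions tend to $\mu$, and let $G$ have independent $\mathcal N(0,t/d)$ entries. It is standard that the symmetrized singular value distribution of $A+G$ converges to a compactly supported law $\nu_{\mu,t}$. For fixed $\lambda$, its moments are polynomials in $t$ and the moments of $\mu$.

For a finite symmetric measure $\nu$, define

$$
\Delta_\nu(\psi)=\lambda\iint\frac{\psi(x)-\psi(y)}{x-y}\,d\nu\,d\nu+(1-\lambda)\int\frac{\psi(x)}x\,d\nu,\qquad J(\nu)=\sup_{\psi}\frac{\Delta_\nu(\psi)^2}{\int\psi^2d\nu},
$$

where the supremum is over nonzero odd polynomials. Checking monomials shows that (1) tends to $\Delta_\nu(\psi)$ when the symmetrized singular value moments of $Y$ tend to those of $\nu$.

**Proposition 1 (Information bound).** *For every $\mu$ and $t>0$, the law $\nu_{\mu,t}$ has a bounded density. If $\mu(\{0\})\ge1-\rho$, then $tJ(\nu_{\mu,t})\ge1-p_\star$.*

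*Proof.* See Appendix A.1.

Next fix deterministic odd polynomials $g_0,\dots,g_{k-1}$ and set

$$
E^0=-M,\qquad Z^l=W\circ E^l,\qquad Y^l=M+Z^l,\qquad E^{l+1}=g_l(Y^l)-M.\tag{2}
$$

A *word* is a product of the letters $M,Z^0,\dots,Z^k$ in which transposed and untransposed factors alternate. An empty word is an identity matrix.

**Proposition 2 (Gaussian behavior of the errors).** *Let Assumptions 1 and 2 hold, and let the singular value distribution of $M$ tend to $\mu$.*

*(i) The entries of every word of odd length are $\prec m^{-1/2}$. For every word $F$ of even length there is a number $\varphi(F)$ such that $\max_i|F_{ii}-\varphi(F)|\to0$ in every $L^q$, $q<\infty$.*

*(ii) Suppose that $\Delta_{Y^l}(g_l)\to0$ in probability for all $l<k$. Then, for $l\le k$ and every odd word $F$ beginning with an untransposed letter,*

$$
\varphi(Z^lF^\top)=\sum_{F=AZ^{l'}B}w\,\varphi(E^lE^{l'\top})\,\varphi(A)\,\varphi(B).\tag{3}
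$$

*The sum is over the untransposed occurrences in $F$ of the letters $Z^{l'}$, $l'\le k$. In particular, the moments of $Y^k$ tend to those of $\nu_{\mu,t}$ with $t=w\,\varphi(E^kE^{k\top})$.*

*Proof.* See Appendix A.2.

These two results explain the threshold. For large $D$, an iteration multiplies the squared error by at most about

$$
\frac{1-p_1}{p_1}\cdot\frac{p_\star}{1-p_\star},
$$

which is less than one exactly when $p_1>p_\star$.

**Proposition 3 (Output of the exterior phase).** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There are $D,\epsilon,K$ and $\sigma_0>0$, depending only on $(\lambda,\rho,p,\delta)$, such that $\|M-M_\star\|_2\le\sigma_0$ implies $\|\widehat X-M_\star\|_2\le\delta$ with high probability.*

*Proof.* See Appendix A.3.

Let $T=\{H:(I-P_U)H(I-P_V)=0\}$ be the tangent space at $M_\star$.

**Proposition 4 (Conditioning on the tangent space).** *Let Assumptions 1 and 2 hold. There is $a\in(0,1)$, depending only on $(\lambda,\rho,p)$, such that with high probability $\|P_\Omega H\|_F\ge a\|H\|_F$ for all $H\in T$.*

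*Proof.* See Appendix A.4.

We can now state the main result and its converse.

**Theorem 1 (Recovery above the parameter count).** *Let Assumptions 1 and 2 hold, and let $p\in(p_\star,1)$. There are parameters $D,\epsilon,K,\delta$ and constants $c,\sigma_0>0$, depending only on $(\lambda,\rho,\kappa,p)$, with the following property. If $\|M-M_\star\|_2\le\sigma_0$, then with high probability, for all $j\ge0$,*

$$
\|\widetilde X^j-M_\star\|_F\le(1-c)^j\sqrt m+c^{-1}\|P_\Omega(M-M_\star)\|_F.
$$

*In particular, if $M=M_\star$, the iterates converge linearly to $M$. Algorithm 1 uses $O(1)$ matrix products, and each further digit of accuracy costs $O(1)$ singular value decompositions.*

*Proof.* See Appendix A.5.

**Theorem 2 (No recovery below the parameter count).** *Let $p<p_\star$. Let $M$ be independent of $\Omega$ and have a density on the manifold of rank-$r$ matrices. Then any estimator based on $(\Omega,P_\Omega M)$ equals $M$ with probability tending to zero.*

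*Proof.* This is the usual dimension argument; see Appendix A.6.

## 4 Applications

Assumption 2 holds for some explicit matrices. One example is $M=M_\star=\frac12(I+C/\sqrt{m-1})$, where $C$ is a symmetric conference matrix. It also holds for every matrix after a random change of basis.

**Lemma 1 (Random bases).** *Let $(M,M_\star)$ satisfy Assumption 1. Let $O_1,O_2$ be independent and of one of the following two kinds:*

- *uniform on $SO(m)$ and $SO(d)$;*
- *each of the form $HS$, with $H$ a normalized Hadamard matrix and $S$ a uniform signed permutation.*

*Then $(O_1MO_2^\top,O_1M_\star O_2^\top)$ almost surely satisfies Assumption 2.*

*Proof.* See Appendix B.

### 4.1 Matrix completion in the random orthogonal model

Let $M=M_\star$ have independent uniform left and right singular frames, with arbitrary singular values in $[1/\kappa,1]$. By Lemma 1, Theorem 1 applies. If the singular values have a joint density, Theorem 2 applies too. Hence $p_\star$ is the sharp threshold both for polynomial-time algorithms and for unrestricted estimators.

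The same holds for a suitably scaled product of independent Gaussian factors. Its law is rotationally invariant, and its condition number is bounded with high probability because $\rho<1$. Adding Gaussian noise of small constant spectral norm preserves the invariance, so the noisy bound of Theorem 1 also applies.

### 4.2 Affine rank minimization problem

Let $M=M_\star$ be any matrix satisfying Assumption 1, with no incoherence condition. Let $u_i$ and $v_j$ be the rows of $O_1$ and $O_2$. The measurements $u_i^\top Mv_j$, $(i,j)\in\Omega$, are entries of $O_1MO_2^\top$. So $M$ is recovered from $(1+\varepsilon)r(m+d-r)$ rank-one measurements. In the Hadamard case with power-of-two dimensions, the measurement operator can be applied in $O(md\log d)$ operations.

## 5 Conclusion

For well-conditioned, strongly incoherent matrices of proportional rank, an exterior splitting method needs asymptotically no more entries than there are unknowns. The result is asymptotic, and the degree $D$ and noise tolerance $\sigma_0$ come from a compactness argument. We do not treat ranks $r=o(m)$ or unbounded condition numbers, and we report no numerical experiments.

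## Appendix A. Proofs of the results in §3

### A.1 Proof of Proposition 1

Write $s(A)$ for the singular values of $A$ in increasing order, and set $s_0=0$. Write $s\trianglelefteq s'$ if $s_{i+1}-s_i\le s'_{i+1}-s'_i$ for all $0\le i<m$.

**Lemma 2 (Comparison of gaps).** *Let $d\ge m+1$ and $s(A)\trianglelefteq s(A')$. The laws of $s(A+G)$ and $s(A'+G)$ can be coupled so that $\trianglelefteq$ holds almost surely.*

*Proof.* The relation is closed. By adding a small multiple of $(1,\dots,m)$ to both vectors and passing to a weak limit of couplings, we may assume that the initial singular values are distinct and positive.

By [20], the singular values of a Brownian matrix started at $A$ then stay distinct and positive, and solve

$$
dy_i=dB_i+\frac12\Big[\frac{d-m}{y_i}+\sum_{j\ne i}\Big(\frac1{y_i-y_j}+\frac1{y_i+y_j}\Big)\Big]d\tau .
$$

The drift is locally Lipschitz, so we can drive the processes $y$ and $y'$ for $A$ and $A'$ by the same $B$.

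Extend the indices to $-m,\dots,m$ by $y_0=0$ and $y_{-i}=-y_i$. For every index $i$, the drift is then $\frac12\sum_{j\ne i}a_j/(y_i-y_j)$, where $a_0=d-m-\frac12>0$ and $a_j=1$ otherwise. Hence $u=y'-y$ is differentiable in time, with

$$
2\dot u_i=\sum_{j\neq i}a_jc_{ij}(u_j-u_i),\qquad c_{ij}=\frac1{(y_i-y_j)(y_i'-y_j')}>0.
$$

The differences $v_i=u_{i+1}-u_i$ therefore solve a linear system with continuous coefficients. The coefficient of $v_l$ in $2\dot v_i$ is

$$
\sum_{j>l}a_j(c_{i+1,j}-c_{ij})\quad\text{if }l>i,\qquad\sum_{j\le l}a_j(c_{ij}-c_{i+1,j})\quad\text{if }l<i.
$$

Both are nonnegative, because $c_{ij}$ increases as $i$ moves toward $j$. A linear system with nonnegative off-diagonal coefficients preserves the nonnegative orthant. Since $v(0)\ge0$, we get $v(t/d)\ge0$. ∎

**Comparison of the limits.** The law $\nu=\nu_{\mu,t}$ does not depend on the approximating sequence. We may thus take $d\ge m+1$ and $A$ diagonal. Let $\gamma$ be the quantile function of $|x|$ under $\nu$, and let $\gamma_0$ be the one for $A=0$.

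Lemma 2, applied to $0\trianglelefteq s(A)$, shows that $\gamma-\gamma_0$ is nonnegative and nondecreasing. The Marchenko–Pastur law for singular values has a bounded density, which vanishes near zero when $\lambda<1$. Hence $\nu$ has the same two properties.

Now let $\mu(\{0\})\ge1-\rho$. We can choose $A$ of rank exactly $r$, with $r/m\to\rho$. Apply Lemma 2 to $s(A)\trianglelefteq s(LA)$ and let $L\to\infty$ with $m$ fixed. Block elimination gives

$$
LA+G=(I+O(1/L))\begin{pmatrix}LA_{11}+G_{11}&0\\0&G_{22}+O(1/L)\end{pmatrix}(I+O(1/L)).
$$

So the smallest $m-r$ singular values of $LA+G$ tend to those of the $(m-r)\times(d-r)$ block $G_{22}$.

Give each singular value of $G_{22}$ mass $1/m$, symmetrize, and let $m\to\infty$. The limit is a Marchenko–Pastur measure $\nu_1$ of mass $1-\rho$. Its quantile function $\gamma_1$ is such that $\gamma_1-\gamma$ is nonnegative and nondecreasing. Thus

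$$
\gamma\le\gamma_1\quad\text{and}\quad\gamma'\le\gamma_1'\qquad\text{a.e. on }(0,1-\rho).\tag{4}
$$

**A formula for $J$.** Let $f$ be the density of $\nu$ or $\nu_1$, and let $Hf(x)=\mathrm{p.v.}\int f(y)/(x-y)\,dy$. Then $\Delta(\psi)=\int\psi\,\xi f$, where $\xi=2\lambda Hf+(1-\lambda)/x$. Odd polynomials are dense in the odd part of $L^2(f)$, so $J=\int\xi^2f$.

When $\lambda<1$, the cross term in $\int\xi^2f$ vanishes, because $2\int x^{-1}(Hf)f=-(\int f/x)^2=0$. Also, $\int(Hf)^2f=\frac{\pi^2}3\int f^3$ for $f\in L^3$ [19]. The density of $|x|$ is $2f$, so $\gamma'=1/(2f(\gamma))$ almost everywhere. Therefore

$$
J(\nu)=\int_0^1\Big(\frac{\pi^2\lambda^2}{3\gamma'(u)^2}+\frac{(1-\lambda)^2}{\gamma(u)^2}\Big)du.
$$

The same formula holds for $\nu_1$, with $\gamma_1$ and upper limit $1-\rho$. By (4), $J(\nu)\ge J(\nu_1)$.

Gaussian integration by parts in $G_{22}$ gives $\int x\psi\,d\nu_1=t\Delta_{\nu_1}(\psi)$. By Cauchy–Schwarz, with equality at $\psi(x)=x$,

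$$
J(\nu_1)=\frac1{t^2}\int x^2d\nu_1=\frac1t\lim\frac{(m-r)(d-r)}{md}=\frac{1-p_\star}t.\qquad∎
$$

### A.2 Proof of Proposition 2

Regard row indices and column indices as disjoint sets of *labels*. For a row label $x$ and a column label $y$, write $M_{yx}=M_{xy}$ and $W_{yx}=W_{xy}$.

Substitute (2) repeatedly into a word, choosing one monomial of $E^l$ at each occurrence of $Z^l$. Each entry of the word becomes a finite linear combination of *walk sums*

$$
\sum_{x_1,\dots,x_{L-1}}\ \prod_{s=1}^LM_{x_{s-1}x_s}\prod_{(u,v)}W_{x_ux_v},
$$

in which row and column labels alternate.

Each occurrence of $Z^l$ contributes a *chord* $(u,v)$ of *level* $l$, where $[u,v]$ is the part of the walk that spells the chosen monomial. Its *children* are the chords of the letters $Z^{l-1}$ in that monomial. Chords of letters in the original word are called *outer*. Any two chords are nested or have disjoint interiors.

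The *pattern* of a walk is the partition of the positions $0,\dots,L$ into blocks with equal labels.

**Lemma 3 (Walk estimate).** *Restrict a walk sum to one pattern $\pi$. Pin some blocks, including those of $0$ and $L$, to prescribed distinct labels. Let $h$ be the number of changes in the sequence of pinned labels read along the walk.*

*(a) The restricted sum is $\prec m^{-h/2}$.*

*(b) If there are no chords and only one pinned block, the sum is $\chi_m(\pi)+O_\prec(m^{-1/2})$. Here $\chi_m(\pi)$ does not depend on the pinned label, and it converges to a limit $\chi(\pi)$.*

*Proof.* (a) Expand the $2q$-th moment over the joint patterns of $2q$ walks. On each joint pattern, the expected product of the $W$ factors is a bounded constant.

Inclusion–exclusion removes the requirement that different blocks have different labels. This leaves finitely many unrestricted sums over labelings of multigraphs whose edges carry $M$. Each multigraph is a union of $2q$ walks with pinned ends. So every free vertex has even degree and is connected to a pinned vertex.

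While there is a free vertex of degree two, sum over its label, which multiplies the two incident matrices. If the new edge joins two row vertices or two column vertices, split its matrix $A$ into $A^\circ$ and a multiple of the identity. In the identity term, contract the edge, or delete it if it is a loop. That term vanishes if the edge joins two different pinned vertices.

After each round, every edge carries a bounded linear combination of the powers of $M$ listed in Assumption 2. Its entries are therefore $\prec m^{-1/2}$. The process ends because the number of edges decreases.

Consider a final graph with $n_v$ free vertices and $n_e$ edges. Every free vertex has degree at least four. The $2q$ walks survive as edge-disjoint walks that visit the pinned vertices in the original order, possibly with extra visits. Each change of pinned label accounts for two edge ends at pinned vertices. Hence $2n_e\ge4n_v+4qh$, and the sum is $\prec m^{n_v-n_e/2}\le m^{-qh}$.

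(b) Apply the same reduction to the sum itself. Final graphs without edges contribute polynomials in normalized traces of powers of $MM^\top$ and $M^\top M$, and these define $\chi_m(\pi)$. Every other final graph has $2n_e\ge4n_v+2$, and so contributes $O_\prec(m^{-1/2})$. ∎

**Proof of (i).** We prove the claims for each walk sum separately. An odd walk has distinct end labels, so Lemma 3(a) applies with $h\ge1$.

Now take a closed walk sum based at $i$, and resample one entry $W_{ab}$. Only walks that visit both $a$ and $b$ are affected. By Lemma 3(a), the change is $\prec m^{-3/2}$ if $i\notin\{a,b\}$, and $\prec m^{-1}$ otherwise. Burkholder's inequality for the martingale that reveals $W$ entry by entry bounds the fluctuation by

$$
O_\prec\big((m^2\cdot m^{-3}+m\cdot m^{-2})^{1/2}\big)=O_\prec(m^{-1/2}).
$$

By Lemma 3(b), the mean converges uniformly in $i$ to $\sum_\pi\omega(\pi)\chi(\pi)$, where $\omega(\pi)$ is the expected product of the $W$ factors. This proves (i).

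**Two properties of $\chi$.** Call a pattern *crossing* if two distinct labels appear in the order $a,b,a,b$.

First, $\chi(\pi)=0$ for crossing $\pi$. To see this, pin the blocks of $a$ and $b$, and then sum over their labels. If one of them is the block of position $0$, then $h\ge4$ and the total is $\prec m\cdot m^{-2}$. Otherwise $h\ge5$ and the total is $\prec m^2\cdot m^{-5/2}$.

Second, let $\pi$ be noncrossing, with $x_u=x_v$. The closed subwalk $[u,v]$ shares only the label $x_u$ with the rest of the walk. Conversely, two noncrossing patterns glued in this way form a noncrossing pattern. If $\pi_{\rm in}$ and $\pi_{\rm out}$ are the patterns of the subwalk and of the rest, then

$$
\chi(\pi)=\chi(\pi_{\rm in})\,\chi(\pi_{\rm out}).\tag{5}
$$

To prove (5), sum over all walks whose two parts have these patterns. Every resulting pattern other than $\pi$ is crossing, so the sum tends to $\chi(\pi)$. The sum also equals $\sum_yS_{\rm out}(y)S_{\rm in}(y)$, where the factors are the sums for the two parts with $x_u=y$. Lemma 3 gives $S_{\rm in}(y)=\chi_m(\pi_{\rm in})+O_\prec(m^{-1/2})$ and $\sum_y|S_{\rm out}(y)|\prec1$. This proves (5).

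**Proof of (ii).** A *configuration* is a choice of monomials together with a noncrossing pattern. Its *weight* is the product of the monomial coefficients and $\omega(\pi)\chi(\pi)$. The value of $\varphi$ is the total weight of all configurations.

Two distinct chords are *twins* if they have the same pair of end labels. The weight is zero unless every chord has a twin. Suppose that a subword is spelled by a closed subwalk. Its chords have no twins outside it, since only one label is shared. By (5), the weight then factors over the subword and the rest.

Call a chord *bad* if it is a twin of one of its children.

*Step 1: configurations with a bad chord have total weight zero.*

Among the bad chords of highest level $l$, let $e=(u,v)$ be the leftmost. Write $x_u=a$ and $x_v=b$. Since the pattern is noncrossing, exactly one child $e'=(u',v')$ is a twin of $e$, and it has $x_{u'}=a$ and $x_{v'}=b$. The monomial under $e$ thus factors as $AZ^{l-1}B$, where $A$ and $B$ are spelled by closed subwalks.

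Hold the rest of the configuration fixed. Sum over this factored monomial and over all configurations of $A$ and $B$. The selection of $e$ is unchanged, since chords inside $A$ and $B$ have lower levels. If $g_{l-1}=\sum_sc_sx^{2s+1}$ and $Y=Y^{l-1}$, the sum has the factor

$$
\sum_sc_s\sum_{j=0}^s\varphi\big((YY^\top)^j\big)\,\varphi\big((Y^\top Y)^{s-j}\big)=\lim\Delta_Y(g_{l-1})=0.
$$

The argument also applies if the $W$ factors of the outer chords are replaced by $1$.

From now on, consider configurations that have no bad chord and in which every chord has a twin.

*Step 2: no chord is a twin of a descendant.*

Otherwise, take such a pair $e=(u,v)$, $e'=(u',v')$ with the fewest generations between them. Since $e$ is not bad, there is an intermediate chord $f$. By minimality, $f$ is not a twin of $e$.

The subwalks $I_1=[u,u']$ and $I_2=[v',v]$ are closed and have no common label, and $f$ has one end in each. One end of $f$ has a label that occurs only in the interior of its subwalk, say $I_1$.

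A twin $f'$ of $f$ therefore has an end in the interior of $I_1$. Chords do not cross, so its other end lies in $I_1\cup I_2$, and its label forces it into $I_2$. Hence $f'$ is also intermediate. The pair $f,f'$ contradicts minimality.

*Step 3: in $Z^lF^\top$, the first outer chord $e=(0,v)$ has exactly one twin, and that twin is outer.*

By Step 2, a twin $e'=(v',u')$ of $e$ lies to its right. As the pattern is noncrossing, $x_{v'}=x_v$ and $x_{u'}=x_0$. So $[v,v']$ and $[u',L]$ are closed subwalks with no common label.

Suppose that $e'$ has an ancestor $f$. By Step 2, $f$ is not a twin of $e'$. The argument of Step 2 shows that a twin $f'$ of $f$ has one end in each of the two subwalks, at least one of them interior. (It cannot end at position $0$, because $e$ is outer.) Then $f$ and $f'$ are both ancestors of $e'$, which contradicts Step 2. So $e'$ is outer. A second outer twin would make the pattern crossing.

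*Step 4: summation.*

The twin of $e$ marks a factorization $F=AZ^{l'}B$ in which $A$ and $B$ are spelled by closed subwalks. Factoring the weights, and applying Step 1 to each factor, gives

$$
\varphi(Z^lF^\top)=\sum_{F=AZ^{l'}B}\varphi(Z^lZ^{l'\top})\,\varphi(A)\,\varphi(B).
$$

In $Z^lZ^{l'\top}$ the two outer chords are twins of each other, and by Step 3 they have no other twin. They contribute $\mathbf EW_{11}^2=w$. Replacing their factors by $1$ gives the expansion of $\varphi(E^lE^{l'\top})$, to which Steps 1–3 also apply. Hence $\varphi(Z^lZ^{l'\top})=w\,\varphi(E^lE^{l'\top})$, which proves (3).

By transposition and cyclicity of the trace, (3) recursively determines $\varphi$ on all words in $M$ and $Z^k$ from the moments of $\mu$. Gaussian integration by parts gives the same limiting recursion for words in $M$ and $G$, with $t=w\,\varphi(E^kE^{k\top})$. The last assertion follows. ∎

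### A.3 Proof of Proposition 3

**Choice of parameters.** Set

$$
\epsilon=\frac{p_2\delta^2}{100},\qquad p'=\frac{p_\star+p_1}2,\qquad\theta=\frac{wp'}{1-p'}<1.
$$

Choose $K$ with $\theta^K<p_1\epsilon/2$, and let $\mathcal I=[wp_1\epsilon/2,\,w]$. Let $\mathcal P_\sigma$ be the weakly compact set of laws on $[0,1]$ with $\mu([0,\sigma])\ge1-\rho$.

Let $J_D$ be the supremum defining $J$, restricted to degree at most $2D+1$. It equals $b^\top\Gamma^{-1}b$, where $b_s=\Delta_\nu(x^{2s+1})$ and $\Gamma$ is the Gram matrix of these monomials. By Proposition 1, $\Gamma$ is invertible for $\nu=\nu_{\mu,t}$. So $J_D(\nu_{\mu,t})$ is continuous in $(\mu,t)$.

The open sets $\{tJ_D>1-p'\}$ increase with $D$, and by Proposition 1 they cover $\mathcal P_0\times\mathcal I$. By compactness, one of them contains this set. Fix that $D$. Since $\mathcal P_\sigma$ decreases to $\mathcal P_0$, the same open set contains $\mathcal P_{\sigma_0}\times\mathcal I$ for some $\sigma_0\in(0,\delta/2]$.

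These choices do not depend on $M$. It therefore suffices to argue along subsequences on which the singular value distribution of $M$ converges. By Weyl's inequality, the limit $\mu$ lies in $\mathcal P_{\sigma_0}$.

**The run with limiting coefficients.** Define (2) inductively. Set $e_k=\varphi(E^kE^{k\top})$ and $t_k=we_k$. Let $\psi_k$ minimize $\int\psi^2d\nu_{\mu,t_k}$ over odd polynomials of degree at most $2D+1$ with $\Delta_{\nu_{\mu,t_k}}(\psi)=1$. The minimum is $1/J_D$.

Take $g_k(x)=x-\psi_k(x)$, so that Proposition 2(ii) applies at the next step. Since $E^{k+1}=Z^k-\psi_k(Y^k)$, equation (3) gives, whenever $t_k\in\mathcal I$,

$$
e_{k+1}=t_k-2t_k+\frac1{J_D}\le\frac{p'}{1-p'}\,t_k=\theta e_k.
$$

We have $e_0\le1$. So the induction continues up to the first index $k_0\le K$ with $e_{k_0}<p_1\epsilon/2$.

Equation (3) and $\Delta(g_{k-1})=0$ give $\varphi(Z^kE^{k\top})=0$, and this also holds for $k=0$. Since $R^k=Z^k-E^k$, we get $\|R^k\|_F^2/m\to t_k+e_k=e_k/p_1$.

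**The actual run.** Each entry that we need is a finite linear combination of walk sums, with coefficients polynomial in those of the $\psi_l$. We proved Proposition 2(i) for each walk sum separately. Moreover, the minimizer $\Gamma^{-1}b/(b^\top\Gamma^{-1}b)$ is continuous in the moments. By induction, the coefficients computed by Algorithm 1 converge in probability to those above, and the same limits hold for the actual iterates.

With high probability, the algorithm therefore stops at some $k\le k_0$ with $e_k\le p_1\epsilon$. By Proposition 2(i), every row and column of $E=X^k-M$ then has squared norm at most $\epsilon$, and $\max|E_{ij}|\le m^{-1/3}$.

**The last step.** Given $\Omega_1$, the entries

$$
(\widehat X-M)_{ij}=\big(1-p_2^{-1}\mathbf 1\{(i,j)\in\Omega_2\}\big)E_{ij}
$$

are independent and centered. We use the following bound [24, Corollary 3.12 and Remark 3.13]. If such entries are bounded by $\beta$, and the variances in each row and column sum to at most $v^2$, then the spectral norm exceeds $4v+s$ with probability at most $(m+d)e^{-s^2/(C\beta^2)}$.

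Take $v=s=\sqrt{\epsilon/p_2}$ and $\beta=m^{-1/3}/p_2$. Then $\|\widehat X-M\|_2\le5v=\delta/2$ with high probability. Since $\sigma_0\le\delta/2$, the claim follows. ∎

### A.4 Proof of Proposition 4

Identify matrices with vectors in $\mathbf R^N$, where $N=md$. Let $\bar p=\dim T/N\to p_\star$ and $b=\bar p/(1-\bar p)$. Define

$$
\mathsf L=\frac{\Pi_T-\bar pI}{1-\bar p},\qquad\mathsf W=\mathrm{diag}(W),\qquad\mathsf V_k=(\mathsf{LW})^{k-1}\mathsf L.
$$

The eigenvalues of $\mathsf L$ are $1$ and $-b$, and those of $\mathsf W$ are $1$ and $-w$. As $p_1>p_\star$, there is a constant $\vartheta<1$ with $bw\le\vartheta$ for large $m$.

Since $\Pi_T=I-(I-P_U)\otimes(I-P_V)$, Assumption 2 shows that all entries of $\mathsf L$ are $\prec m^{-1/2}$. Below, $C$ depends only on $(\lambda,\rho,p)$ and may change from line to line.

**Step 1: the entries of $\mathsf V_k$ are small.** Let $\eta_k$ be the largest absolute entry of $\mathsf V_1,\dots,\mathsf V_k$. A superscript $g$ means that coordinate $g$ of $\mathsf W$ is switched to its other value. Telescoping gives

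$$
(\mathsf V_k^g-\mathsf V_k)(f,e)=\pm(1+w)\sum_{j=1}^{k-1}\mathsf V_j^g(f,g)\,\mathsf V_{k-j}(g,e).
$$

Using $\|\mathsf V_j^g\|_2\le C^j$, we first see that the entries of $\mathsf V_k^g$ are at most $C^k\eta_k$. Substituting this back gives

$$
|(\mathsf V_k^g-\mathsf V_k)(f,e)|\le C^k\eta_{k-1}s_g,\qquad s_g=\sum_{j<k}|\mathsf V_j(g,e)|,\qquad\sum_gs_g^2\le C^k.\tag{6}
$$

For any function $F$ of $\mathsf W$, we have $|\mathbf E\,\mathsf W_gF|\le\mathbf E|F^g-F|$. Apply this to $\mathsf V_k(f,e)=\sum_g\mathsf L(f,g)\mathsf W_g\mathsf V_{k-1}(g,e)$. By (6) and Cauchy–Schwarz, $|\mathbf E\,\mathsf V_k(f,e)|\le C^k\,\mathbf E\eta_{k-1}$.

The moment inequality of [25] gives, for $q\ge2$,

$$
\|F-\mathbf EF\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_g(F^g-F)^2\Big)^{1/2}\Big\|_{L^q}.
$$

Take $q=\log N$, so that a maximum over $N^2$ entries costs only a constant factor. With (6), we obtain $\|\eta_k\|_{L^q}\le C^k\sqrt q\,\|\eta_{k-1}\|_{L^q}$. For $k=O(\log\log m)$, this yields

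$$
\|\eta_{2k}\|_{L^q}\le C^{k^2}q^k\eta_1\le m^{-1/2+o(1)}.
$$

Thus $\eta_{2k}\le m^{-1/3}$ with high probability.

**Step 2: powers of $\mathsf{LW}$ shrink coordinate vectors.** The relations $\mathsf L^2=(1-b)\mathsf L+bI$ and $\mathsf W^2=(1-w)\mathsf W+wI$ give

$$
\mathsf V_k^2=(1-b)\mathsf V_{2k-1}+b(1-w)\mathsf V_{2k-2}+bw\,\mathsf V_{k-1}^2.
$$

The matrix $\mathsf V_k$ is symmetric, and $(\mathsf{LW})^k=\mathsf V_k\mathsf W$. Taking diagonal entries and iterating, we find for every coordinate vector $e$ that

$$
\|(\mathsf{LW})^ke\|^2\le C(\vartheta^k+\eta_{2k}).\tag{7}
$$

**Step 3: poorly observed directions are spread out.** By the theory of two projections [26], $\mathbf R^N$ splits into orthogonal blocks of dimension at most two that are invariant under $\Pi_T$ and $P_{\Omega_1}$. The space $T$ has an orthonormal basis $(H_j)$ with each $H_j$ in its own block. On a two-dimensional block, both projections have rank one.

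Fix a small constant $\alpha>0$, and call $j$ *weak* if $\|P_{\Omega_1}H_j\|\le\alpha$. On a weak block of dimension one, $\mathsf{LW}=1$. On a weak block of dimension two, $\mathsf{LW}=\mathrm{diag}(1,bw)+O(\alpha)$ in an orthonormal basis beginning with $H_j$.

In both cases $(\mathsf{LW})^\top$ has a unit eigenvector $\ell_j$ in the block with $\|\ell_j-H_j\|\le C\alpha$. For small $\alpha$, its eigenvalue is at least $\vartheta^{1/4}$.

The vectors $\ell_j$ are orthonormal. Let $S$ be their span. By (7),

$$
\|\Pi_Se\|^2\le\vartheta^{-k/2}\sum_j\langle\ell_j,(\mathsf{LW})^ke\rangle^2\le C\big(\vartheta^{k/2}+\vartheta^{-k/2}\eta_{2k}\big).
$$

Take $k$ to be a sufficiently large constant multiple of $\log\log m$. Then $\max_e\|\Pi_Se\|^2\le(\log m)^{-2}$ with high probability.

**Step 4: the second sample observes these directions.** Given $\Omega_1$, the operator $\Pi_SP_{\Omega_2}\Pi_S$ on $S$ has mean $p_2I$. It is a sum of independent positive semidefinite terms of norm at most $(\log m)^{-2}$. By the matrix Chernoff bound [27], its least eigenvalue is at least $p_2/2$, except with probability at most $N\exp(-p_2(\log m)^2/8)\to0$.

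Let $H\in T$ be a unit vector, and let $H''$ be its component in the blocks that are not weak. If $\|H''\|\ge\alpha$, then $\|P_{\Omega_1}H\|\ge\alpha^2$. Otherwise $H$ is within $C\alpha$ of $S$, and

$$
\|P_{\Omega_2}H\|\ge\sqrt{p_2/2}\,(1-C\alpha)-C\alpha\ge\alpha^2
$$

for small $\alpha$. The proposition holds with $a=\alpha^2$. ∎

### A.5 Proof of Theorem 1

We use a perturbation bound of a standard kind.

**Lemma 4 (Linearization of $\Pi_r$).** *If $\|H\|_2\le1/(2\kappa)$, then*

$$
\|\Pi_r(M_\star+H)-M_\star-\Pi_TH\|_F\le12\kappa\|H\|_2\|H\|_F.
$$

*Proof.* Let $X=\Pi_r(M_\star+H)$, $R=M_\star+H-X$ and $\Theta=X-M_\star=H-R$. In both the spectral and the Frobenius norm, $\|R\|\le\|H\|$ and $\|\Theta\|\le2\|H\|$. The matrix to be bounded is $\Pi_{T^\perp}\Theta-\Pi_TR$.

Since $X^\top R=0$, we have $M_\star^\top R=-\Theta^\top R$. Hence $\|P_UR\|_F\le2\kappa\|H\|_2\|H\|_F$. The same bound holds for $RP_V$, so $\|\Pi_TR\|_F\le4\kappa\|H\|_2\|H\|_F$.

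Next, $X=XX^+X$ gives

$$
\Pi_{T^\perp}\Theta=(I-P_U)\Theta X^+\Theta(I-P_V).
$$

Since $\|X^+\|_2\le2\kappa$, this term has Frobenius norm at most $8\kappa\|H\|_2\|H\|_F$. ∎

Take $a$ from Proposition 4, and set $\delta=a^2/(96\kappa)$ and $c=a^2/4$. Take the remaining parameters from Proposition 3. Work on the event where both propositions hold.

Then $M_\star\in\mathcal C$. Every iterate also lies in $\mathcal C$, so $H=\widetilde X^j-M_\star$ satisfies $\|H\|_2\le2\delta$. For any $X$,

$$
\Pi_{\mathcal A}X-M_\star=P_{\Omega^c}(X-M_\star)+P_\Omega(M-M_\star).
$$

The map $\Pi_{\mathcal C}$ is nonexpansive and fixes $M_\star$. By Proposition 4 and Lemma 4,

$$
\|\widetilde X^{j+1}-M_\star\|_F\le\big(\sqrt{1-a^2}+24\kappa\delta\big)\|H\|_F+\|P_\Omega(M-M_\star)\|_F.
$$

The factor in parentheses is at most $1-c$. Also, $\|\widetilde X^0-M_\star\|_F\le\delta\sqrt m\le\sqrt m$. Iterating proves the theorem. ∎

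### A.6 Proof of Theorem 2

With high probability $|\Omega|<r(m+d-r)$. Condition on such an $\Omega$ and on any randomness of the estimator.

The map $P_\Omega$ is real analytic on the manifold of rank-$r$ matrices, so it has locally constant rank outside a null set. There its fibers are submanifolds of positive dimension. The set of correctly recovered matrices meets each fiber in at most one point. By the constant rank theorem and Fubini's theorem, this set is null. ∎

## Appendix B. Proof of Lemma 1

Each quantity in Assumption 2 is an entry of $(OAO^\top)^\circ$ with $A$ symmetric, or an entry of $O_1BO_2^\top$. Here $\|A\|_2,\|B\|_2\le1$, and $O$ has size $n\in\{m,d\}$.

For uniform rotations, these entries have mean zero and are $2$-Lipschitz functions of the rotations. Concentration on the special orthogonal group shows that they are $\prec m^{-1/2}$.

In the Hadamard case, with signs $\varepsilon_a$ and permutation $\pi$,

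$$
(OAO^\top)_{ij}=\sum_{a,b}H_{ia}H_{jb}\,\varepsilon_a\varepsilon_b\,A_{\pi(a)\pi(b)}.
$$

The terms with $a\ne b$ form a Rademacher chaos with $L^2$ norm at most $\sqrt2\|A\|_F/n\le\sqrt{2/n}$. By hypercontractivity, their sum is $\prec m^{-1/2}$.

If $i=j$, the terms with $a=b$ sum to $\mathbf{tr}A/n$. If $i\neq j$, they form a balanced signed average of the permuted diagonal of $A$. This is $\prec m^{-1/2}$ by Hoeffding's inequality for sampling without replacement.

Finally, an entry of $O_1BO_2^\top$ is a chaos with $L^2$ norm $\|B\|_F/\sqrt{md}\le d^{-1/2}$, so it is also $\prec m^{-1/2}$.

In both cases, Markov's inequality and the Borel–Cantelli lemma give the bounds almost surely, for all entries and each fixed power. ∎
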